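# Approximate Equilibrium in Constrained Trading Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A trading network may have no competitive equilibrium when its trades share facilities with polymatroidal capacities. We ask what fraction of her best surplus at posted prices can still be guaranteed to every agent and every facility operator, with no subsidies and no violation of capacity. Suppose that valuations are $M^\natural$-concave, agents may abstain, each contract is executed at most once and uses at most one facility, and no chain of trades uses a facility twice. If chains have at most $d$ trades, the answer is exactly $1/(2d+1)$. Even one constraint on two trades can force a fraction of order $1/d$. Without the condition on chains, no positive fraction can be guaranteed. If utility is separable between purchases and sales, the fraction $1/3$ is attainable under any integral polymatroid, in any network and with multiple units.

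## 1 Introduction

In a trading network each vertex is an agent and each arc is a potential trade from a seller to a buyer. If valuations are fully substitutable, or equivalently $M^\natural$-concave, a competitive equilibrium exists (Hatfield et al. 2013; Candogan, Epitropou, and Vohra 2016). Kizilkale and Vohra (2020) add a polymatroidal constraint on the vector of trades, such as the capacity of a common grid. They show that equilibrium survives if each valuation is the sum of an $M^\natural$-concave function of sales and a linear function of purchases. They also show that the constraint $x_e+x_g\le 1$ can destroy it.

This leaves open how badly prices fail. We insist on a feasible outcome and balanced payments, and ask that every participant earn at least a fraction $\theta$ of the most she could earn at the posted prices. The participants include the operators of the constrained facilities, who collect tolls. Competitive equilibrium is the case $\theta=1$. How large a $\theta$ can be guaranteed?

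Throughout, valuations are $M^\natural$-concave and agents may abstain. Our main result, Theorem 4.1, concerns contracts that are executed at most once, in networks where no directed trail uses a facility twice. Cycles are allowed. Assign a fraction to each participant so that the fractions along every trail sum to at most one. Then all these fractions can be delivered at once. If trails have at most $d$ arcs and each arc uses at most $r$ facilities, this gives
$$\theta=\frac{1}{(r+1)d+1}.$$
Theorem 5.1 shows that this is best possible for all $d,r\ge1$. The hypotheses on trails and on single execution cannot be dropped in general. Neither is needed when utility is separable between purchases and sales, where Theorem 3.1 gives $1/(r+2)$ without requiring either part to be linear.

The nearest quantitative results bound the integrality gap of weighted $k$-matroid intersection. That problem corresponds to a two-sided market with $k=r+2$ and valuations that are linear on matroids. The greedy algorithm gives the bound $k$ (see Fisher, Nemhauser, and Wolsey 1978). Linhares et al. (2018) obtain $2$ for $k=3$, and Cong and Zhao (2026) obtain $k-1+1/k$. These bounds concern total surplus and allow no intermediaries. A guarantee for each participant implies a bound on the gap, but the converse fails. Theorem 5.2 exhibits networks with one constraint and gap at most $7/6$ in which $\theta$ is at most $6/(d+1)$.

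Other relaxations of equilibrium perturb supply (Nguyen and Vohra 2024), bundle goods (Feldman, Gravin, and Lucier 2013), or restrict deviations (Fu, Kleinberg, and Lavi 2012; Lehmann 2018). Multiplicative guarantees for individual agents are studied for divisible goods by Garg, Tao, and Végh (2024).

Our main proof borrows the selection of a cycle of best mean from Goldberg and Tarjan (1989) and Cui and Fujishige (1988). It also uses the unique-minimum argument for $M$-convex flows (Murota 2003, Chapter 9). The additional ingredient is a price adjustment that leaves past trades untouched and limits how attractive any forgone trade can become.

Section 2 sets up the model. Sections 3 and 4 prove the guarantees, and Section 5 shows their limits.

## 2 Notation

Let $G=(N,E)$ be a directed multigraph without loops. An **outcome** is a vector $x\in\mathbb Z_+^E$. The net-flow of agent $i$ is $+x_e$ on her outgoing arcs and $-x_e$ on her incoming arcs. Her valuation $w_i$ is an $M^\natural$-concave function of the net-flow, with values in $\mathbb R\cup\{-\infty\}$, bounded domain, and $w_i(0)=0$.

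A **facility** $k$ is a set of arcs $E_k$ together with an integral polymatroid $P_k\subseteq\mathbb R_+^{E_k}$. Each arc lies in at most $r$ facilities. A single polymatroid is the case $r=1$, and we may take its direct summands as the facilities.

Every facility has an operator. Agents and operators are called **parties**. For an agent $j$, let $E_j$ be her incident arcs, and let $v_j(z)$ be her value for the quantities $z\in\mathbb Z_+^{E_j}$. For an operator, $v_j(z)$ is $0$ on $P_j$ and $-\infty$ elsewhere. We write $v_j(x)$ for the value of the restriction of $x$ to $E_j$. An outcome is **feasible** if its welfare $W(x)=\sum_jv_j(x)$ is finite.

For each unit of trade $e$, the seller receives a price $p_e$, each operator $k$ with $e\in E_k$ receives a toll $\tau^k_e$, and the buyer pays the total. The surplus $u_j(z)$ is $v_j(z)$ plus net receipts. Put $V_j=\max_z u_j(z)\ge0$.

DEFINITION 2.1 *Let $\theta_j\in(0,1]$ for every party $j$. A feasible outcome $x$, together with prices and nonnegative tolls, is a* **$\theta$-equilibrium** *if $u_j(x)\ge\theta_jV_j$ for all $j$. A scalar $\theta$ means that all $\theta_j$ are equal.*

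For scalar $\theta$, adding the operators' inequalities gives the same guarantee to a single owner of all facilities. In constructions it suffices to make tolls nonnegative on executed trades. Raising a negative toll on any other trade to zero, at the buyer's expense, changes no $u_j(x)$ and raises no $V_j$, because polymatroids are closed downward.

A **trail** $T$ is a sequence of $n\ge1$ distinct arcs, each starting where the previous one ends. Its parties, counted with multiplicity, are its $n+1$ agents and the operators of each of its arcs. Let $\theta(T)$ be the sum of $\theta_j$ over this list. The **depth** $d$ is the largest number of arcs in a trail.

DEFINITION 2.2 *The* **trail condition** *holds if no trail contains two arcs of one facility. The market has* **unit trades** *if the domain of every $v_j$ lies in $\{0,1\}^{E_j}$.*

Unit trades are the setting of Hatfield et al. (2013). Multiple units can be represented by parallel arcs, each with its own price. In an acyclic network this affects neither the depth nor the trail condition.

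### 2.1 Background on Discrete Convexity

Let $\chi_a$ denote a unit vector. A function $f$ is **$M^\natural$-concave** if, whenever $y,y'$ are in its domain and $y_a>y'_a$, either $f(y)+f(y')\le f(y-\chi_a)+f(y'+\chi_a)$, or
$$f(y)+f(y')\le f(y-\chi_a+\chi_b)+f(y'+\chi_a-\chi_b)\quad\text{for some } b \text{ with } y_b<y'_b. \tag{1}$$
We use the following standard facts (Murota 2003, Chapters 4 and 6).

- If we append a coordinate $o$ equal to minus the sum of the others, then (1) always holds.
- The class is closed under adding linear functions, translation, restriction to a box, and $y\mapsto-y$.
- It contains the operators' valuations. It also contains every linear function restricted by integer bounds on sums over a laminar family.

For the rest of this subsection, assume unit trades and fix a party. Her *inputs* are her purchases and her *outputs* are her sales. An operator has only outputs. We identify a set $A$ of her trades with its net-flow vector, extended by the coordinate $o$. The positive entries of this vector sum to
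$$\|A\|=\max\{\text{number of inputs in }A,\ \text{number of outputs in }A\}.$$
A **move** is a set $m$ with $\|m\|=1$. Its vector is $\chi_b-\chi_a$, where $a$ is an input or $o$, and $b\neq a$ is an output or $o$.

Let $f$ be $M^\natural$-concave on these vectors, with $f(\emptyset)=0$. If $f(X)$ is finite, then $f_X(A)=f(X\cup A)-f(X)$, defined for $A$ disjoint from $X$, is a function of the same kind. Let $\mu(f)$ be the maximum of $f$ over the moves and the empty set.

LEMMA 2.1 *For every set $A$, $f(A)\le\|A\|\,\mu(f)$.*

**Proof.** Let $A\ne\emptyset$ have finite value. Applying (1) to $A$ and $0$ gives a move $m\subseteq A$ with $f(A)\le f(A\setminus m)+f(m)$ and $\|A\setminus m\|=\|A\|-1$. The claim follows by induction. ∎

LEMMA 2.2 *If $m$ is a move of finite value, then $\max f\le\max f_m+\mu(f)$.*

**Proof.** Start with a maximizer $Y$ of $f$ and with $m'=m$. We modify this pair, keeping its vector sum fixed and $\|m'\|\le1$.

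Suppose $e\in m\setminus Y$. Since the sum is fixed, $e\in m'$. Write $m'=\chi_b-\chi_a$ and apply (1) at coordinate $e$. For some coordinate $c$, the pair $(Y,m')$ is replaced by
$$(Y+\chi_b-\chi_c,\ \chi_c-\chi_a)\ \text{ if } e=b,\qquad (Y-\chi_a+\chi_c,\ \chi_b-\chi_c)\ \text{ if } e=a.$$
The total value does not fall, so both vectors still represent sets. The first operation removes no input from $Y$, and the second removes no output.

As $m$ has at most one input and one output, $m\subseteq Y$ after at most two steps. Then $\max f\le f(Y)-f(m)+f(m')\le\max f_m+\mu(f)$. ∎

LEMMA 2.3 *Let $c>0$ and $\mu(f)\le c$. Let $m_i=\chi_{b_i}-\chi_{a_i}$, $i=1,\dots,s$, be moves of value $c$, with the $a_i$ distinct and the $b_i$ distinct. Suppose no move $\chi_{b_l}-\chi_{a_i}$ with $i\ne l$ has value $c$. Then $X=m_1\cup\dots\cup m_s$ satisfies $f(X)=sc$ and $\mu(f_X)\le c$.*

**Proof.** A coincidence $b_i=a_l$ can occur only at $o$. In that case (1), applied to $m_l$ and $m_i$ at $b_l$, gives $2c\le f(\chi_{b_l}-\chi_{a_i})\le c$, which is false. So all $2s$ endpoints are distinct.

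By induction, $z=m_1+\dots+m_{s-1}$ has value $(s-1)c$. Apply (1) to $m_s$ and $z$ at $b_s$. The second coordinate is $a_s$ or some $b_l$ with $l<s$. In the latter case, Lemma 2.1 gives the contradiction
$$sc\le f(\chi_{b_l}-\chi_{a_s})+f(z+\chi_{b_s}-\chi_{b_l})<c+(s-1)c.$$
So the coordinate is $a_s$, and $f(X)\ge sc$. Lemma 2.1 gives $f(X)\le sc$, and also $f(X\cup m)\le(s+1)c$ for every move $m$ disjoint from $X$. ∎

### 2.2 Efficiency

Payments cancel, so $\sum_ju_j(x)=W(x)$. In a $\theta$-equilibrium every $u_j(x)$ is nonnegative. An **idle** party, meaning one with no executed trade, has $V_j=0$.

Let $\hat W$ be the value of the convex relaxation of the welfare problem. That is, $\hat W=\max_x\sum_j\hat v_j(x)$ over real $x$, where $\hat v_j$ is the concave extension of $v_j$.

LEMMA 2.4 *For scalar $\theta$, every $\theta$-equilibrium satisfies $W(x)\ge\theta\hat W$.*

**Proof.** At any real vector, $\hat v_j$ plus the receipts of $j$ is at most $V_j$. Summing over $j$ gives $\hat W\le\sum_jV_j\le W(x)/\theta$. ∎

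## 3 Separable Utility

In this section an arc may carry several units, all at the same price and tolls. The trail condition is not assumed.

THEOREM 3.1 *Suppose each agent's valuation is the sum of an $M^\natural$-concave function of her sales and an $M^\natural$-concave function of her purchases. If the $\theta_j$ of the parties to each arc sum to at most one, then a $\theta$-equilibrium exists. In particular, a $1/(r+2)$-equilibrium exists.*

**Proof.** Split each agent into a seller and a buyer with the same $\theta_j$. Both $u_j$ and $V_j$ add over the two halves. Now every $v_j$ is $M^\natural$-concave in the quantities, with $v_j(0)=0$. By the exchange property, its domain is closed downward and the marginal value $v_j(e|z)=v_j(z+\chi_e)-v_j(z)$ is nonincreasing in $z$. When an arc $e$ is fixed, sums over $j$ range over its parties.

*The outcome.* Start from $x^0=0$ and let
$$\lambda_t=\max\Big\{0,\ \max_e\sum_jv_j(e|x^t)\Big\}.$$
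While $\lambda_t>0$, obtain $x^{t+1}$ by adding one unit of a maximizing arc $e_t$. The process ends at a feasible $x=x^n$ with $\lambda_n=0$.

*Provisional charges.* Charge party $j$, per unit of $e$,
$$q_j(e)=\max_{0\le t\le n}\{v_j(e|x^t)-\lambda_t\}. \tag{2}$$
Let $t_j$ attain this maximum, and let $t$ be the smallest $t_j$. Then $\sum_jv_j(e|x^{t_j})\le\sum_jv_j(e|x^t)\le\lambda_t$, so
$$\sum_jq_j(e)\le0. \tag{3}$$
If (2) equals $-\infty$, then $e$ is unused, and we substitute a number negative enough to preserve (3).

For a used arc $e$, let $l=l(e)$ be the last step at which it is chosen. For $t\le l$,
$$v_j(e|x^t)-v_j(e|x^l)\le\sum_{j'}\big(v_{j'}(e|x^t)-v_{j'}(e|x^l)\big)\le\lambda_t-\lambda_l.$$
Hence (2) is attained at some $t\ge l$. It follows that $s_j(e)=v_j(e|x^l)-q_j(e)$ lies in $[0,\lambda_l]$.

*Every party demands $x$ at these charges.* Fix $j$ and put $h(z)=v_j(z)-q_j\cdot z$. Among the maximizers of $h$, choose $y$ to minimize
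$$\Phi(y)=\sum_{e\in E_j\text{ used}}(n-l(e))\max\{x_e-y_e,0\}.$$
Suppose $y_e<x_e$. Let $t\ge l(e)$ attain (2), and put $z=x^t$. Then $h(z+\chi_e)=h(z)+\lambda_t$. This is at least $h(z)$, and at least $h(z+\chi_g)$ for every $g$. Also $z_e+1\ge x_e>y_e$.

The exchange property for $z+\chi_e$ and $y$ therefore yields a new maximizer. It is either $y+\chi_e$, or $y+\chi_e-\chi_g$ with $g\ne e$ and $z_g<y_g$. In the second case, either $y_g>x_g$, or $z_g<x_g$ and hence $l(g)>l(e)$. In every case $\Phi$ falls, a contradiction.

Thus $y\ge x$ on $E_j$. All marginal values of $h$ at $x$ are at most $\lambda_n=0$, so $x$ also maximizes $h$. Summing marginal values along the greedy sequence gives
$$h(x)\ge\sum_{e\in E_j\text{ used}} x_es_j(e). \tag{4}$$

*Balancing the payments.* On an unused arc, raise charges until they sum to zero. On a used arc, raising each $q_j(e)$ by $(1-\theta_j)s_j(e)$ would make the sum equal to $\lambda_l-\sum_j\theta_js_j(e)\ge0$. By (3), some fraction of these raises makes it zero.

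The resulting charges define prices and tolls. Tolls on used arcs are nonnegative, because an operator has $q_j(e)=-s_j(e)$. Since charges only rose, $V_j\le h(x)$. By (4), $u_j(x)\ge\theta_jh(x)$. ∎

## 4 Multi-sided Markets

An intermediary may be unable to sell without buying, so trades must now be added a whole trail at a time.

THEOREM 4.1 *Assume unit trades and the trail condition. If $\theta(T)\le1$ for every trail $T$, then a $\theta$-equilibrium exists. It can be found with polynomially many value queries and arithmetic operations.*

We encode prices by a potential $\pi$ on an auxiliary digraph $H$. It has a root $o$, with $\pi(o)=0$. A trade $e$ in facilities $k_1,\dots,k_s$ contributes nodes $e^0,\dots,e^s$, with
$$p_e=\pi(e^0),\qquad \tau_e^{k_i}=\pi(e^i)-\pi(e^{i-1}).$$

The arcs of $H$ are the moves of all parties. The move $\{e\}$ of operator $k_i$ goes from $e^{i-1}$ to $e^i$. An agent's move goes from the last node of its input to the first node of its output, with $o$ replacing a missing input or output. The receipts from a move $(a,b)$ are $\pi(b)-\pi(a)$. We write $\theta_m$ for the fraction of the party who owns $m$. Cycles are directed and simple, and functions of moves extend to cycles by summation.

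LEMMA 4.1 *The trades met by a cycle $C$ of $H$ form a trail $T$, and $\theta(C)\le\theta(T)$. For each $e\in T$, each party to $e$ has exactly one move on $C$ that contains $e$.*

**Proof.** The nodes of a trade form a path. It can be entered only at its first node, by a move of the seller, and left only at its last node, by a move of the buyer. A cycle visits $o$ at most once. If it does, its moves correspond to the parties of a trail. If it does not, the trail is closed and its initial agent is counted once less. ∎

The procedure maintains a feasible set $X$ of trades, a potential $\pi$ and a level $\lambda\ge0$. The set $X$ is built by executing cycles of $H$, whose moves are then called **executed**. A move is **available** if it contains no trade of $X$. The **gain** of an available move $m$ of party $j$ is $\gamma(m)=u_j(X\cup m)-u_j(X)$, which may be $-\infty$. The invariant is
$$\gamma(m)\le\theta_m\lambda\quad\text{for every available move }m. \tag{5}$$

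The next lemma lowers the level. Its first conclusion applies to all moves, including those no longer available.

LEMMA 4.2 *Assume (5) and the hypotheses of Theorem 4.1. Let $\lambda'$ be the maximum of $0$ and the ratios $\gamma(C)/\theta(C)$ over cycles of available moves. Then $\varepsilon=\lambda-\lambda'\ge0$, and $\pi$ can be changed so that:*

1. *the receipts from each move $m$ rise by at most $(1-\theta_m)\varepsilon$;*
2. *the receipts from executed moves do not change;*
3. *(5) holds at level $\lambda'$.*

**Proof.** Summing (5) around cycles gives $\lambda'\le\lambda$. Define
$$c(m)=\begin{cases}0&\text{if } m\text{ is executed},\\ \min\{(1-\theta_m)\varepsilon,\ \theta_m\lambda'-\gamma(m)\}&\text{if } m\text{ is available},\\ (1-\theta_m)\varepsilon&\text{otherwise.}\end{cases}$$
By (5), $c(m)\ge-\theta_m\varepsilon$ for every $m$. We claim that $c(C)\ge0$ for every cycle $C$.

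If some move of $C$ has $c(m)=(1-\theta_m)\varepsilon$, then $c(C)\ge\varepsilon-\theta(C)\varepsilon\ge0$ by Lemma 4.1.

Otherwise every move of $C$ is executed or available. An executed move and an available move can share only the node $o$, which $C$ visits at most once. So all moves of $C$ have the same type. If they are executed, $c(C)=0$. If they are available, $c(C)=\lambda'\theta(C)-\gamma(C)\ge0$.

Since there is no negative cycle, there is a potential $\Delta$ with $\Delta(o)=0$ and $\Delta(b)-\Delta(a)\le c(a,b)$ for all moves. Replace $\pi$ by $\pi+\Delta$. This gives conclusions 1 and 3. Every executed move lies on a cycle of executed moves. Around that cycle the changes in receipts are nonpositive and sum to zero, which gives conclusion 2. ∎

**Proof of Theorem 4.1.** Start with $X=\emptyset$, $\pi=0$ and $\lambda$ large enough for (5). Repeat the following two steps.

- Apply Lemma 4.2 and replace $\lambda$ by $\lambda'$. If $\lambda=0$, stop.
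- Call an available move *tight* if (5) holds with equality. Execute a cycle $C$ of tight moves with as few moves as possible, adding its trades to $X$.

A tight cycle exists in the second step. Indeed, the total gain of a cycle does not depend on $\pi$, so all moves of a cycle attaining $\lambda'$ are tight.

*The invariant is preserved.* Fix a party $j$. We apply Lemma 2.3 to her moves on $C$, with $f=(u_j)_{X\cap E_j}$ and $c=\theta_j\lambda$. An operator has at most one such move, by Lemma 4.1 and the trail condition. An agent's moves $(a_i,b_i)$ on $C$ have distinct tails and distinct heads. No move $(a_i,b_l)$ with $i\ne l$ is tight, since it would close a shorter tight cycle.

So Lemma 2.3 applies to her moves on $C$, and to any subset of them. Suppose she executes them one at a time. Each adds exactly $\theta_j\lambda$ to her surplus, and after each one her remaining moves have gain at most $\theta_j\lambda$. By Lemma 4.1, the new set $X$ is feasible and satisfies (5).

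There are at most $|E|$ executions. Each round needs the gains of polynomially many moves, a maximum ratio cycle (Megiddo 1979) and shortest path computations.

*The guarantee.* Let $f$ be the surplus function of party $j$ at the final prices. Let $m_1,\dots,m_s$ be her executed moves in order, with $m_i$ executed at level $\lambda_i$. Put $Y_i=m_1\cup\dots\cup m_i$ and $Y_0=\emptyset$. The receipts from $m_i$ never change after its execution, so
$$f(Y_s)=\theta_j\sum_i\lambda_i.$$

Just before $m_i$ was executed, each of her moves disjoint from $Y_{i-1}$ added at most $\theta_j\lambda_i$ to the surplus of $Y_{i-1}$. The level then fell by $\lambda_i$ in total, so the receipts from that move rose by at most $(1-\theta_j)\lambda_i$. Hence $\mu(f_{Y_{i-1}})\le\lambda_i$.

At the end, (5) holds with $\lambda=0$, so $\max f_{Y_s}=0$ by Lemma 2.1. Applying Lemma 2.2 repeatedly,
$$V_j=\max f\le\sum_i\mu(f_{Y_{i-1}})+\max f_{Y_s}\le\sum_i\lambda_i=\frac{f(Y_s)}{\theta_j}.$$
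Finally, each toll on an executed trade has the form $\theta_k\lambda>0$. The other tolls can be made nonnegative as in Section 2. ∎

A trail has at most $(r+1)d+1$ parties. Together with Lemma 2.4, this gives the following.

COROLLARY 4.1 *Under unit trades and the trail condition, there is a $\theta$-equilibrium with $\theta=1/((r+1)d+1)$, and its welfare is at least $\theta\hat W$. For disjoint facilities, $\theta=1/(2d+1)$.*

One may also take $\theta_j=1/\ell_j$, where $\ell_j$ is the largest number of parties on a trail involving $j$. A party's guarantee then depends only on the trails in which she takes part.

## 5 Impossibility

The examples use three kinds of agent, all with $M^\natural$-concave valuations. A *source* sells at most one unit. A *sink* buys at most one unit. A *relay* either abstains, or buys one unit and sells one unit at no cost. Unless stated otherwise, sources have cost $0$ and sinks have value $1$. A facility of *capacity one* imposes $\sum_{e\in E_k}x_e\le1$.

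THEOREM 5.1 *For all $d,r\ge1$ there is an acyclic market of depth $d$, with unit trades and $r$ facilities per arc, that satisfies the trail condition and has no $\theta$-equilibrium with $\theta>1/((r+1)d+1)$.*

**Proof.** Labels are vectors over $\mathbb F_2$. Layer $0$ has two sources, labeled by a bit $\beta_0$. Layer $d$ has two sinks, labeled by a bit $\alpha_d$. Each layer $0<t<d$ has four relays, labeled $(\alpha_t,\beta_t)$.

Join each agent of layer $t-1$ to each agent of layer $t$ by one arc for every $\kappa_t\in\mathbb F_2^{r-1}$. This arc has $r$ labels. They are the bits $\kappa_{t,1},\dots,\kappa_{t,r-1}$ and the vector
$$\eta_t=(\alpha_t+\beta_{t-1},\ \kappa_{t,1}+\beta_{t-1},\ \dots,\ \kappa_{t,r-1}+\beta_{t-1}).$$
For each $t$, the arcs on which a given label takes a given value form a facility of capacity one. The trail condition holds because each facility lies between two consecutive layers.

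A source–sink path is an arbitrary assignment $\xi$ of all the bits $\alpha,\beta,\kappa$. It has $\ell=(r+1)d+1$ parties, and the label of each is a linear function of $\xi$. Two paths share a party exactly when one of these $\ell$ functions vanishes on their difference.

*At every $\xi$, some function vanishes.* Suppose not. Then $\beta_0=1$ and all $\kappa$ bits equal $1$. If $\beta_{t-1}=1$, then $\eta_t\ne0$ forces $\alpha_t=0$, which for $t<d$ forces $\beta_t=1$. By induction $\alpha_d=0$, a contradiction.

*For each function, there is a $\xi$ at which only that function vanishes.* Call a layer *early* if $(\alpha,\beta)=(0,1)$ and *late* if $(\alpha,\beta)=(1,0)$, ignoring the absent bit in layers $0$ and $d$. Set all $\kappa$ bits to $1$ unless stated otherwise.

- For the agent in layer $t$, make that layer zero, the preceding layers early and the following layers late.
- For $\eta_t$, make the layers before $t$ early and the others late.
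- For $\kappa_{t,i}$, do the same as for $\eta_t$, but set $\kappa_{t,i}=0$.

By the first claim, a feasible outcome is empty or a single path. At any prices, the surpluses that the parties of a source–sink path would earn from it sum to $1$. So their $V_j$ sum to at least $1$, and the outcome of a $\theta$-equilibrium is not empty. Call its path $T$.

By the second claim, for each party $j$ of $T$ there is a path that shares only $j$ with $T$. Its other parties are idle, so $V_j\ge1$. Therefore $1=\sum_j u_j(x)\ge\ell\theta$. ∎

For $d=1$ this market is two-sided, so the constant in Theorem 3.1 is also best possible. The case $d=r=1$ is the truncated Fano plane, a standard example in hypergraph matching (Füredi 1981).

The dependence on depth does not require many facilities. With only one, Theorem 4.1 gives $1/(d+2)$, and this is the right order.

THEOREM 5.2 *For every odd $d\ge3$ there is an acyclic market of depth $d$, with unit trades and the single facility $x_e+x_g\le1$, that satisfies the trail condition and has no $\theta$-equilibrium with $\theta>6/(d+1)$. Its efficient welfare is $3$, and $\hat W\le7/2$.*

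**Proof.** Write $d=2n-1$. Take layers $B_1,\dots,B_n,C_n,\dots,C_1$ in this order, with all arcs from each layer to the next. Here $B_1=\{s\}$ is a source, $C_1=\{t\}$ is a sink of value $3$, and every other layer has two relays.

Both agents of $B_n$ can also sell to an extra relay, who sells through $e$ to a sink $t'$ of value $2$. A source $s'$ of cost $1$ sells through $g$ to another extra relay, who can sell to both agents of $C_n$.

There are three kinds of source–sink path: $st$, $st'$ and $s't$, with welfare $3$, $2$ and $2$. Any two paths share $s$, $t$ or the facility, so at most one is executed. Fractional amounts $a,b,c$ of the three kinds have pairwise sums at most $1$. Hence $3a+2b+2c\le7/2$.

Consider a $\theta$-equilibrium. As before, its outcome is not empty. Let $b_i$ and $c_i$ be the active agents of $B_i$ and $C_i$, where they exist.

*An $st$ path is executed.* Since surpluses are nonnegative, prices along the path are nondecreasing and lie in $[0,3]$. Let $p$ be the price of $(b_n,c_n)$. Each $b_i$ has a route to $t'$ whose other parties are all idle. The first arc of that route must have price at least $2$, so $V_{b_i}\ge2-p$. Similarly, each $c_i$ can buy at price at most $1$ along an idle route from $s'$, so $V_{c_i}\ge p-1$.

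*An $st'$ path is executed.* Each $b_i$ obtains her unit for at most $2$. She can sell it for at least $3$ along an idle route to $t$. So $V_{b_i}\ge1$.

*An $s't$ path is executed.* Each $c_i$ gets at least $1$ for her unit. She can buy it for at most $0$ along an idle route from $s$. So $V_{c_i}\ge1$.

In each case $n\le\sum_jV_j\le3/\theta$. ∎

We turn to the two hypotheses of Theorem 4.1. The next argument extends the two-agent example of Kizilkale and Vohra (2020).

THEOREM 5.3 *Fix $G$ and the sets $E_k$, and assume unit trades. There is a $\theta>0$ such that a $\theta$-equilibrium exists for all valuations and all polymatroids on these sets if and only if the trail condition holds.*

**Proof.** Sufficiency is Corollary 4.1. Conversely, suppose a trail $T$ contains two arcs of $E_k$. Give that facility capacity one, and let the other polymatroids be unit cubes. Choose valuations that forbid trades outside $T$ and require consecutive trades of $T$ to be executed together. The last trade is worth $1$ to its buyer, and all other values and costs are zero.

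Only $x=0$ is feasible, so a $\theta$-equilibrium has $V_j=0$ for every $j$. But the surpluses from the successive moves along $T$ sum to $1$, a contradiction. ∎

It is not enough to assume that each trail is feasible on its own. The following is a version of the linear integrality gap for matroid parity (Lee, Sviridenko, and Vondrák 2013).

EXAMPLE 1 Take $n$ disjoint source–relay–sink paths and one facility containing all arcs. A set of arcs is allowed if it contains at most one complete path. This is a matroid, namely the union of a partition matroid and a uniform matroid of rank one. Welfare is at most $1$. The vector with all entries $1/2$ lies in the matroid polytope and gives $\hat W\ge n/2$. By Lemma 2.4, $\theta\le2/n$.

Nor does Theorem 4.1 extend to many units sold at one price per arc.

EXAMPLE 2 Take agents $1,2,3,4$ and arcs $12,23,34,13,24$. Valuations allow up to $n$ units per arc. Agent $1$ has no cost, and agent $4$ values each unit at $2$. Agents $2$ and $3$ must sell as much as they buy, and agent $2$ gains $1$ per unit of $23$. The facilities $\{12\}$, $\{34\}$ and $\{13,24\}$ have capacity one, and the trail condition holds. The paths $1234$, $124$ and $134$ are worth $3$, $2$ and $2$. At most one unit can be sent in total.

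In a $\theta$-equilibrium every $V_j$ is at most $3/\theta$. An agent can repeat any of her one-unit transactions $n$ times, so each earns at most $\delta=3/(\theta n)$. The tolls on every path are therefore at least its worth minus $4\delta$. The tolls on the executed path are at most its worth, and idle facilities charge nothing.

If $1234$ is executed, the tolls on $12$ and $34$ are each at least $2-4\delta$, and they sum to at most $3$. If $124$ is executed, the toll on $12$ is at least $3-4\delta$ and at most $2$. The case of $134$ is symmetric. If nothing is executed, $3\le4\delta$. In every case $\delta\ge1/8$, so $\theta\le24/n$.

## 6 Conclusion

With $M^\natural$-concave valuations, unit trades and disjoint facilities that no trail uses twice, prices can give every participant $1/(2d+1)$ of her best surplus, and in general no more. The decline with depth appears as soon as two trades share a capacity, even when the convex relaxation is nearly exact. We have not determined the exact constant when only the operators' combined revenue must be protected, or whether one price per multi-unit arc suffices at depth two.
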